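\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tg}{\tilde\gamma}

\begin{document}
\title{A Step-Size Threshold at Degenerate Saddle Points\\ for Every Stationary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\mathrm{d}X_t=t^{-\gamma}f(X_t)\dd t+t^{-\gamma}\dd S_t$ and its discrete counterpart, for a drift of order $|x|^k$, $k>1$, near the origin. For Brownian noise and for bounded martingale differences, Karatapanis showed that convergence to the origin becomes possible as $\gamma$ crosses $\frac12+\frac1{2k}$. We prove that there is a threshold for every stationary noise, with no hypothesis of integrability, mixing or martingale type. It equals
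\[
\tg=\max\Big\{H_\infty,\ H_k+\frac{1-H_k}{k}\Big\},
\]
where $H_\infty$ and $H_k$ are the almost sure growth exponents of $|S_t|$ and of its $k$-th power mean.

We compute the threshold for fractional, heavy-tailed and anticorrelated noise, and show that both outcomes occur at the threshold itself. We also treat gradient noise that depends on the iterate. Under sampling without replacement, a saddle can be a trap for every $\gamma$.
\end{abstract}

\noindent\textbf{Keywords:} stochastic approximation, degenerate saddle points, stationary processes, long-range dependence, heavy tails

\section{Introduction}

Let $f:\mathbb R\to\mathbb R$ be minus the derivative of an objective function. Stochastic gradient descent (SGD) with polynomial steps is the recursion
\begin{equation}\label{eq:disc}
X_{n+1}=X_n+n^{-\gamma}\big(f(X_n)+\xi_{n+1}\big),\qquad \gamma\in(0,1].
\end{equation}
Suppose that $f$ vanishes at the origin and is positive on both sides of it. The origin is then a degenerate saddle, which attracts from the left and repels to the right. We ask whether the noise $\xi$ carries the process across.

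Linearly unstable equilibria are avoided under martingale noise by results of Pemantle \cite{Pem90} and Brandi\`ere and Duflo \cite{BD96}, extended and corrected by Raimond and Tarr\`es \cite{RT23}. A pathwise approach to saddle avoidance appears in \cite{QMMZ26}. A degenerate saddle, on the other hand, can be a limit, as Pemantle \cite{Pem91} showed for urns. The work closest to ours is that of Karatapanis \cite{Kar18}. For $f$ of order $|x|^k$ and noise that is Brownian, or a sequence of bounded martingale differences, he proved that the transition between avoidance and possible convergence takes place at $\gamma=\frac12+\frac1{2k}$.

Other kinds of noise are common in optimization. Convergence to stable equilibria under long memory and heavy tails is studied in \cite{AB12,CYOB26}, and anticorrelated and fractional perturbations are proposed in \cite{OKP22,LPO22}. The time that SGD with a constant step spends near a degenerate critical point is estimated in \cite{DLL25}. To our knowledge, the threshold of \cite{Kar18} had no counterpart for correlated noise. We determine it for all stationary noises at once.

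A heuristic suggests the answer. Without noise, the distance to the origin has order $n^{-(1-\gamma)/(k-1)}$. If $\xi_1+\dots+\xi_n$ has order $n^H$, the noise after time $n$ moves the process by about $n^{H-\gamma}$. The two orders agree when $\gamma=H+(1-H)/k$. The difficulty is to prove escape. For a martingale, each new period of time offers a conditional chance of crossing the origin. A stationary noise may be determined by its past, may have no moments, and may be strongly skewed, while only fluctuations to the right help the crossing.

We therefore argue backwards. A convergent solution forces an \emph{upper} bound on smoothed averages of the noise. Our main step, Proposition \ref{prop:ergodic}, shows that for a stationary process such a bound implies the matching \emph{lower} bound, up to a logarithm. Returning to the equation, we obtain a bound on the size of the noise.

The upper bound is obtained by the test function argument familiar from half-linear Riccati equations and blow-up theory \cite{DR05,MP01}. The main step uses a stopping argument of Calder\'on--Zygmund type. Behind it is the representation of repeated averages by a reverse martingale, as in \cite{Rot62}. For convergence we compare with a multiple of the noiseless solution, an idea taken from \cite{Pem91,Kar18}.

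Throughout, $k>1$ and $\delta>0$ are fixed, and $f$ is continuous with $f(0)=0$. We use two hypotheses, with positive constants $c_0$ and $C_0$:
\begin{itemize}
\item[(L)] $f(x)\ge c_0|x|^k$ for $|x|\le\delta$.
\item[(U)] $0\le f(x)\le C_0|x|^k$ for $|x|\le\delta$, and $f>0$ on $[-\delta,0)$.
\end{itemize}
We do not revisit the borderline case $k=\gamma=1$ of \cite{Pem91,Kar18}.

\subsection{Results for the continuous model}

A \emph{stationary noise} is a c\`adl\`ag process $(S_t)_{t\ge0}$ such that $S_0=0$, $\PP(S\equiv0)=0$, and $(S_{t+1}-S_1)_{t\ge0}$ has the same law as $S$. We call it ergodic if this shift is ergodic. Consider
\begin{equation}\label{eq:cont}
\mathrm{d}X_t=t^{-\gamma}f(X_t)\dd t+t^{-\gamma}\dd S_t ,
\end{equation}
where the last term is defined path by path through integration by parts. A solution may start at any time $s\ge1$ from any point, and it need not be adapted. Set
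\[
M_t=\Big(\frac1t\int_0^t|S_u|^k\dd u\Big)^{1/k},\qquad
H_k=\limsup_{t\to\infty}\frac{\log M_t}{\log t},\qquad
H_\infty=\limsup_{t\to\infty}\frac{\log|S_t|}{\log t},
\]
and
\begin{equation}\label{eq:threshold}
\tg=\max\Big\{H_\infty,\ H_k+\frac{1-H_k}{k}\Big\},
\end{equation}
with $\tg=\infty$ if $H_\infty=\infty$. Lemma \ref{lem:nondeg} implies that $0\le H_k\le H_\infty$ a.s. Hence $\tg\ge1/k$, and the exponents are a.s.\ shift invariant. For ergodic noise they are constants.

Our main result concerns non-convergence.

\begin{thm}\label{thm:non}
Assume (L). Let $S$ be any stationary noise and let $\gamma\in(0,1)$. Almost surely on $\{\gamma<\tg\}$, no solution of \eqref{eq:cont} tends to $0$.
\end{thm}

Given the path of the noise, call the origin a \emph{trap} if for each compact $I\subset(-\delta,0)$ there is $s_0$ such that every solution started in $I$ at a time $s\ge s_0$ stays in $(-\delta,\delta)$ and tends to $0$. When this holds a.s., the process started at time $s$ from a fixed point of $(-\delta,0)$ converges to $0$ with a probability that tends to one as $s\to\infty$. The late start takes the place of the attainability hypothesis in \cite{Kar18}.

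\begin{thm}\label{thm:conv}
Assume (U). Let $S$ be any stationary noise and let $\gamma\in(0,1]$. On $\{\gamma>\tg\}$ the origin is a trap.
\end{thm}

To describe the critical case, put
\[
h=\frac{k\gamma-1}{k-1},\qquad\text{so that}\qquad\gamma=h+\frac{1-h}{k}.
\]

\begin{thm}\label{thm:crit}
Let $S$ be a stationary noise and $\gamma\in[1/k,1)$. Assume (U) in part 1 and (L) in the other parts.
\begin{enumerate}
\item There is $\kappa=\kappa(k,\gamma,C_0)>0$ such that the origin is a trap whenever $S_t=o(t^\gamma)$ and $\limsup_t t^{-h}M_t<\kappa$.
\item Almost surely, if some solution tends to $0$, then $S_t=o(t^\gamma)$ and $M_t=O(t^h(\log t)^{1+\epsilon})$ for all $\epsilon>0$.
\item If $h>0$ and $S$ is ergodic and has the same law as $-S$, part 2 holds with $M_t=O(t^h)$.
\item Suppose that $S$ is ergodic and that $(N^{-h}S_{Nt})_{t\ge0}$ converges in law, in Skorokhod space, to a non-degenerate fractional Brownian motion or stable L\'evy process of index in $(1,2)$. Then a.s.\ no solution tends to $0$.
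\end{enumerate}
\end{thm}

Thus the necessary and the sufficient condition differ by a logarithm in general, and by a constant for symmetric ergodic noise when $h>0$. For fractional noise we get a complete answer from every starting point. The threshold of \cite{Kar18} is the case $H=1/2$.

\begin{cor}\label{cor:fbm}
Let $f$ be Lipschitz and satisfy (L) and (U). Let $S$ be a fractional Brownian motion of Hurst index $H\in(0,1)$, and let $\gamma\in(0,1]$. For every fixed value of $X_1$,
\[
\PP(X_t\to0)>0\iff\gamma>H+\frac{1-H}{k}.
\]
\end{cor}

\subsection{Results for the discrete model}

For a sequence $(\xi_n)_{n\ge1}$ write $S_t=\sum_{n\le t}\xi_n$, and define $\tg$ by \eqref{eq:threshold}.

\begin{thm}\label{thm:disc}
Theorems \ref{thm:non}, \ref{thm:conv} and \ref{thm:crit} hold for \eqref{eq:disc} whenever $(\xi_n)$ is a stationary sequence that is a.s.\ not identically zero.
\end{thm}

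\begin{cor}\label{cor:ex}
The threshold takes the following values.
\begin{enumerate}
\item If the $\xi_n$ are i.i.d.\ and centered, and $\alpha=\sup\{p\le2:\EE|\xi_1|^p<\infty\}$, then $H_k=H_\infty=1/\alpha$ and $\tg=\frac1\alpha+\frac1k(1-\frac1\alpha)$.
\item Let $(\xi_n)$ be ergodic, with $\|S_n\|_p\le C_p\|S_n\|_2<\infty$ for all $n$ and all $p\ge2$, as holds for Gaussian sequences. Put $H=\limsup_n\log\|S_n\|_2/\log n$. Then $H_k=H_\infty=H$ and $\tg=H+\frac{1-H}k$.
\item If $\xi_n=g_n-g_{n-1}$, where the $g_n$ are i.i.d.\ and $\PP(|g_1|>x)\asymp x^{-\alpha}$ as $x\to\infty$, with $\alpha>1$, then $\tg=1/\min\{\alpha,k\}$.
\end{enumerate}
\end{cor}

Part 1 applies even when all the large jumps point to the stable side. Part 3 shows that both terms of \eqref{eq:threshold} are needed. Both outcomes occur at $\gamma=\tg$, already in part 1 with $1<\alpha<2$. If $\EE|\xi_1|^\alpha<\infty$, then $S_n=o(n^{1/\alpha})$ and the origin is a trap by Theorem \ref{thm:crit}(1). If $\xi_1$ is stable, the origin is avoided by Theorem \ref{thm:crit}(4).

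When gradients are computed from a stream of data, the noise also depends on the iterate:
\begin{equation}\label{eq:state}
X_{n+1}=X_n+n^{-\gamma}\big(f(X_n)+G_{n+1}(X_n)\big).
\end{equation}
Let $\|\cdot\|$ be the norm of $C^1[-\delta,\delta]$.

\begin{thm}\label{thm:state}
Assume (L) and (U). Let $(G_n)$ be a stationary sequence of random $C^1$ functions and let $H\in[\frac12,1)$. Suppose that $\EE\|G_1+\dots+G_n\|^p\le C_pn^{Hp}$ for all $n,p\ge1$, and that the sequence $(G_n(0))$ has $H_k=H$ a.s.
\begin{enumerate}
\item If $H<\gamma<H+\frac{1-H}k$, then a.s.\ no solution of \eqref{eq:state} tends to $0$.
\item If $H+\frac{1-H}k<\gamma\le1$, then the origin is a.s.\ a trap.
\end{enumerate}
\end{thm}

With $H=1/2$, this covers a finite sum of smooth losses sampled along a stationary irreducible Markov chain, provided that the noise at $0$ has positive asymptotic variance. It also covers $G_n(x)=g(x)\xi_n$, where $g(0)\ne0$ and $\xi$ is fractional Gaussian noise with $H\ge1/2$.

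For strongly anticorrelated noise, dependence on the iterate changes the answer. Let $f=f_1+\dots+f_L$ with $f_i\in C^2$. In \emph{SGD without replacement}, $X_{n+1}$ is obtained from $X_n$ by applying the $L$ maps $x\mapsto x+n^{-\gamma}f_i(x)$ in a uniformly random order, drawn independently for each $n$. This scheme has a second-order drift \cite{SDBD21}, whose role in escaping saddles was studied by Beneventano \cite{Ben23}. Its coefficient at the origin is $\mu=-\frac12\sum_if_i(0)f_i'(0)$.

\begin{thm}\label{thm:rr}
Assume (L) and (U), and consider SGD without replacement with $\gamma\in(0,1]$. The following hold a.s.
\begin{enumerate}
\item If $\mu>0$, no solution tends to $0$ when $\gamma<\frac k{2k-1}$, and the origin is a trap when $\gamma>\frac k{2k-1}$.
\item If $\mu<0$, the origin is a trap, whatever the value of $\gamma$.
\end{enumerate}
\end{thm}

Section \ref{sec:prelim} contains the ergodic theory. Sections \ref{sec:cont} and \ref{sec:disc} treat the two models, and Section \ref{sec:state} treats noise that depends on the iterate. The letters $c$ and $C$ denote positive constants that may change from line to line.

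\section{Preliminary results}\label{sec:prelim}

In this section $S$ is a stationary noise. We first show that it cannot settle at a constant.

\begin{lemma}\label{lem:nondeg}
Almost surely, $\liminf_{t\to\infty}\inf_{a\in\mathbb R}\frac1t\int_0^t|S_u-a|^k\dd u>0$.
\end{lemma}

\begin{proof}
The sequence $\theta_n=\min\{1,\inf_a\int_n^{n+2}|S_u-a|^k\dd u\}$ is stationary. By Birkhoff's theorem its averages converge to $\EE[\theta_0\mid\mathcal I]$, where $\mathcal I$ is the invariant $\sigma$-field. Almost surely on the event where this limit is zero, all the $\theta_n$ vanish, and then $S\equiv0$ by right continuity. So the limit is a.s.\ positive. Finally, $\sum_{n\le t-2}\theta_n\le2\int_0^t|S_u-a|^k\dd u$ for every $a$.
\end{proof}

Next we define the smoothed averages. Fix an integer $r\ge2+\frac1{k-1}$, and let $\varphi$ be the density of a sum of $r$ independent uniform variables on $[0,1]$. This function is $C^1$, at most $1$, positive on $(0,r)$, symmetric about $r/2$, and equal to $u^{r-1}/(r-1)!$ on $[0,1]$. If $d(u)$ is the distance from $u$ to the complement of $(0,r)$, then $\varphi\asymp d^{\,r-1}$ and $|\varphi'|\le Cd^{\,r-2}$. Since $k(r-2)\ge r-1$,
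\begin{equation}\label{eq:spline}
|\varphi'|\le C\varphi^{1/k},\qquad
|\varphi(u)-\varphi(u-v)|\le Cv\big(\varphi(u)^{1/k}+v^{r-2}\big)\quad(0<v\le1).
\end{equation}

From now on $N$ stands for $2^j$. For integers $j,y\ge0$ put
\[
\psi_{j,y}(t)=\varphi\Big(\frac{t-y}N\Big),\qquad m_j(y)=-\frac1N\int\psi_{j,y}'(t)S_t\dd t .
\]
In the discrete model, $m_j(y)=\frac1N\sum_n\psi_{j,y}(n)\xi_n$. A uniform variable on $[0,2N]$ is the sum of independent uniform variables on $[0,N]$ and on $\{0,N\}$. Therefore
\begin{equation}\label{eq:refine}
m_{j+1}(y)=\sum_{\ell=0}^rp_\ell\,m_j(y+2^j\ell),\qquad p_\ell=2^{-r}\binom r\ell .
\end{equation}
The sequence $(m_0(y))_{y\ge0}$ is stationary, because $\int\varphi'=0$. We pass to its two-sided stationary extension, which is ergodic if $S$ is, and define $m_j(y)$ for all $y\in\mathbb Z$ by \eqref{eq:refine}. These variables need not be integrable.

\begin{lemma}\label{lem:stop}
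Fix $i\ge0$ and $b>0$. Let $\Gamma$ be the event that $m_j(y)\le b$ for all $j\ge i$ and $|y|\le2r2^j$, and that $\max_{|y|\le2r2^j}|m_j(y)|\to0$ as $j\to\infty$. Then $\EE[m_i(0)^-;\Gamma]\le2b$.
\end{lemma}

\begin{proof}
Let $\chi_{j+1}(y)$ be the indicator that $m_j(y+2^j\ell)\le b$ for all $0\le\ell\le r$. Fix $J>i$ and define weights by descending induction:
\[
w_J(y)=\mathbf 1\{|m_J(y)|\le b\},\qquad
w_j(y)=\sum_{\ell=0}^rp_\ell\,(w_{j+1}\chi_{j+1})(y-2^j\ell)\quad(i\le j<J).
\]
If $w_j(y)>0$, then $m_j(y)\le b$. Hence every random variable under an expectation below is non-negative. By stationarity and \eqref{eq:refine},
\begin{align*}
\EE\big[w_j(0)(b-m_j(0))\big]
&=\sum_\ell p_\ell\,\EE\big[(w_{j+1}\chi_{j+1})(0)\,(b-m_j(2^j\ell))\big]\\
&=\EE\big[(w_{j+1}\chi_{j+1})(0)\,(b-m_{j+1}(0))\big]\\
&\le\EE\big[w_{j+1}(0)(b-m_{j+1}(0))\big].
\end{align*}
At level $J$ the expectation is at most $2b$. Thus $\EE[w_i(0)(b-m_i(0))]\le2b$.

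The weight $w_i(0)$ is a convex combination of products of the indicators $\chi_j(y)$, with $i<j\le J$ and $-r2^j\le y\le0$, and $w_J(y)$, with $-r2^J\le y\le0$. On $\Gamma$, all of these equal $1$ once $J$ is large. Also $b-m_i(0)\ge m_i(0)^-$ on $\Gamma$. Let $J\to\infty$ and apply Fatou's lemma.
\end{proof}

This lemma involves negative times, about which a solution tells us nothing. The next proposition removes that restriction. For $\beta<1$ put
\[
b_j=2^{j(\beta-1)},\qquad \mathcal R_j=\mathbb Z\cap[2^j,8r2^j],\qquad z_j=1+\frac{m_j(2^j)^-}{b_j},
\]
and define the event
\[
B_\beta=\Big\{\sup_j\max_{y\in\mathcal R_j}\frac{m_j(y)}{b_j}<\infty\quad\text{and}\quad\max_{y\in\mathcal R_j}|m_j(y)|\to0\Big\}.
\]

\begin{prop}\label{prop:ergodic}
Almost surely on $B_\beta$, we have $\sum_{j\ge1}j^{-1-\epsilon}z_j<\infty$ for all $\epsilon>0$. If $S$ is ergodic and $\PP(B_\beta)>0$, there is a constant $K$ such that a.s.\ $m_j(2^j)\le Kb_j$ for all large $j$.
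\end{prop}

\begin{proof}
By Egorov's theorem, $B_\beta$ is, up to a null set, a countable union of events $\Omega_0$ of the following form. For some deterministic $K>0$, $j_0$ and $\epsilon_j\to0$, the event $\Omega_0$ says that
\begin{equation}\label{eq:good}
m_j(y)\le Kb_j\quad\text{and}\quad|m_j(y)|\le\epsilon_j
\end{equation}
for all $j\ge j_0$ and $y\in\mathcal R_j$. Fix one such event.

Call $n\ge1$ good if the shifted sequence $m_0(\cdot-n)$ belongs to $\Omega_0$. By Birkhoff's theorem, a.s.\ on $\Omega_0$ the good integers have a density, and it is positive. In that case, for all large $j$ there is a good $n$ in $[4r2^j,5r2^j]$. For this $n$, the set $\mathcal R_j-n$ contains all integers with $|y|\le3r2^j$. So one of the events
\[
\Lambda_J=\{\text{\eqref{eq:good} holds for all }j\ge J\text{ and }|y|\le3r2^j\}
\]
occurs. If $S$ is ergodic and $\PP(\Omega_0)>0$, the density is positive a.s., so $\PP(\bigcup_J\Lambda_J)=1$. This proves the second assertion.

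Let $i\ge J$. Since $b_j$ decreases, on $\Lambda_J$ the sequence $m_0(\cdot+2^i)$ belongs to the event $\Gamma$ of Lemma \ref{lem:stop}, with $b=Kb_i$. Hence $\EE[z_i;\Lambda_J]\le1+2K$. Multiplying by $i^{-1-\epsilon}$ and summing over $i\ge J$ proves the first assertion.
\end{proof}

\section{The continuous model}\label{sec:cont}

\subsection{Introduction}

The definition of $h$ gives $k\gamma=1+(k-1)h$ and $\gamma-h=\frac{1-\gamma}{k-1}$. In particular $h<\gamma$ when $\gamma<1$. Since $h-1=(\gamma-1)\frac k{k-1}$, Young's inequality gives, for every $\eta>0$,
\begin{equation}\label{eq:young}
t^{\gamma-1}a\le\eta a^k+C_\eta t^{h-1}\qquad(a\ge0).
\end{equation}
Put $W_t=t^{-\gamma}S_t$. Equation \eqref{eq:cont} means that $X-W$ is locally absolutely continuous and that, for almost every $t$,
\begin{equation}\label{eq:ode}
(X-W)'_t=t^{-\gamma}f(X_t)+\gamma W_t/t .
\end{equation}
Solutions exist locally by Carath\'eodory's theorem, and they extend as long as they remain bounded. Differentiating $t^\gamma(X_t-W_t)$ shows that a solution on $[s,\infty)$ satisfies
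\begin{equation}\label{eq:identity}
S_t=\text{const}+t^\gamma X_t-A_t,\qquad A_t=\int_s^t\big(f(X_u)+\gamma u^{\gamma-1}X_u\big)\dd u .
\end{equation}

\subsection{Analysis of $X_t$ when $\gamma\le\tg$}

We prove the following theorem at the end of this subsection. The perturbation allowed in its second part is needed only in Section \ref{sec:state}.

\begin{thm}\label{thm:necessary}
Assume (L). Let $S$ be a stationary noise and $\gamma\in(0,1)$.
\begin{enumerate}
\item If $h<0$, then a.s.\ no solution tends to $0$.
\item Let $\max\{h,0\}\le\beta<\gamma$. The following holds a.s. If the equation driven by some c\`adl\`ag path $\tilde S_t=S_t+O(t^\beta)$ has a solution tending to $0$, then $S_t=o(t^\gamma)$ and $M_t=O(t^\beta(\log t)^{1+\epsilon})$ for all $\epsilon>0$.
\end{enumerate}
\end{thm}

The link with Section \ref{sec:prelim} is a deterministic inequality.

\begin{lemma}\label{lem:energy}
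Assume (L) and $\gamma<1$. Let $S$ be any c\`adl\`ag path for which some solution $X$ tends to $0$. Then $\max_{y\in\mathcal R_j}|m_j(y)|\to0$. Moreover, for large $j$ and all $y\in\mathcal R_j$,
\begin{equation}\label{eq:energy}
\frac12\int\psi_{j,y}(t)f(X_t)\dd t+Nm_j(y)\le CN^h .
\end{equation}
\end{lemma}

\begin{proof}
Write $\psi=\psi_{j,y}$ and $g(t)=t^\gamma\psi(t)$. Both are supported in $[N,9rN]$, where $|X_t|\le\delta$ if $j$ is large. Multiply \eqref{eq:identity} by $-\psi'$ and integrate by parts to get
\begin{equation}\label{eq:tested}
\int\psi f(X_t)\dd t+Nm_j(y)=-\int g'(t)X_t\dd t .
\end{equation}
By \eqref{eq:spline}, $|g'|\le CN^{\gamma-1}\psi^{1/k}$. Hence \eqref{eq:young} and (L) give
\[
|g'(t)X_t|\le\tfrac12\psi(t)f(X_t)+CN^{h-1},
\]
and \eqref{eq:energy} follows by integration. Since $X_t\to0$ and $f(X_t)\to0$, both integrals in \eqref{eq:tested} are $o(N)$, uniformly in $y$. This gives the first assertion.
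\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessary}]
In part 1 put $\beta=h$ and $\tilde S=S$, so that the two parts can be treated together. Suppose that a solution $X$ driven by $\tilde S$ tends to $0$. Constants may now depend on these paths.

Apply Lemma \ref{lem:energy} to $\tilde S$. Replacing $\tilde S$ by $S$ changes $Nm_j(y)$ by $O(N^\beta)$, uniformly in $y\in\mathcal R_j$. So the conclusions of the lemma hold for the averages of $S$, with $CN^\beta$ on the right of \eqref{eq:energy}. Since $f(X_t)\ge0$ for large $t$, the event $B_\beta$ occurs. Outside the null set of Proposition \ref{prop:ergodic}, which depends neither on $X$ nor on $\tilde S$, we conclude that
\begin{equation}\label{eq:zsum}
\sum_{j\le J}z_j=O(J^{1+\epsilon})\qquad\text{for all }\epsilon>0 .
\end{equation}

The intervals $I_j=[\frac32N,3N)$ partition a half-line, and $\psi_{j,N}\ge c$ on $I_j$. Taking $y=N$ in the same inequality gives, for large $j$,
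\begin{equation}\label{eq:drift}
c_0\int_{I_j}|X_t|^k\dd t\le\int_{I_j}f(X_t)\dd t\le CN^\beta z_j .
\end{equation}
By \eqref{eq:young} and the inequality $k\gamma\le1+(k-1)\beta$, it follows that
\begin{equation}\label{eq:blocks}
\int_{I_j}|A'_t|\dd t\le CN^\beta z_j,\qquad\int_{I_j}|t^\gamma X_t|^k\dd t\le CN^{1+k\beta}z_j .
\end{equation}

Suppose that $\beta<0$. Then \eqref{eq:zsum} and \eqref{eq:blocks} show that $A_t$ converges and that $\frac1t\int_s^t|u^\gamma X_u|^k\dd u\to0$. By \eqref{eq:identity}, $\frac1t\int_0^t|S_u-a|^k\dd u\to0$ for some $a$. Lemma \ref{lem:nondeg} excludes this a.s.

Suppose that $\beta\ge0$. Summing \eqref{eq:blocks} gives
\[
A_t=O\big(t^\beta(\log t)^{1+\epsilon}\big),\qquad
\frac1t\int_s^t|u^\gamma X_u|^k\dd u=O\big(t^{k\beta}(\log t)^{1+\epsilon}\big).
\]
By \eqref{eq:identity} for $\tilde S$, we have $S_t=t^\gamma X_t-A_t+O(t^\beta)$. Both conclusions follow, since $X_t\to0$ and $\beta<\gamma$.
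\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:non} and of Theorem \ref{thm:crit}, parts 2--4]
Use Theorem \ref{thm:necessary} with $\tilde S=S$, and with $\beta=h$ if $h\ge0$. This gives part 2. It also shows that a.s.\ a solution tending to $0$ forces $H_\infty\le\gamma$ and $H_k\le h$, which together say that $\tg\le\gamma$. Theorem \ref{thm:non} follows.

In parts 3 and 4 we may assume $\PP(B_h)>0$, since otherwise Lemma \ref{lem:energy} shows that a.s.\ no solution tends to $0$. By Proposition \ref{prop:ergodic}, there is a constant $K$ such that a.s.\ $m_j(N)/b_j\le K$ for large $j$.

If $S$ is symmetric, the same bound holds for $-m_j(N)/b_j$. Thus $(z_j)$ is bounded, and for $h>0$ the bounds \eqref{eq:blocks} sum geometrically. This proves part 3.

In part 4, let $Z$ be the limit process. Then
\[
\frac{m_j(N)}{b_j}=-\int\varphi'(u-1)N^{-h}S_{Nu}\dd u\ \longrightarrow\ \int\varphi(u-1)\dd Z_u\quad\text{in law}.
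\]
The limit is non-degenerate and is either Gaussian or stable of index greater than one. It therefore exceeds $K$ with positive probability, a contradiction.
\end{proof}

\noindent\textbf{Remark.} Theorem \ref{thm:non} extends to continuous vector fields $F$ on $\mathbb R^d$ that satisfy $\langle v,F(x)\rangle\ge c_0|x|^k$ and $|F(x)|\le C_0|x|^k$ near $0$, for some unit vector $v$. The exponents are then computed from the Euclidean norm of the vector noise. Indeed, the proof of Lemma \ref{lem:energy} and Proposition \ref{prop:ergodic} apply to the component along $v$, even if the noise has no such component. They give \eqref{eq:drift} with $\langle v,F\rangle$ in place of $f$, and the rest of the proof is unchanged.

\subsection{Analysis of $X_t$ when $\gamma\ge\tg$}

Convergence follows from a statement about a single path $S$.

\begin{thm}\label{thm:barrier}
Assume (U). Let $\gamma\in(0,1]$ and $\rho>0$, with $\rho\ge\gamma-h$. There is $\epsilon_0=\epsilon_0(k,C_0,\rho)>0$ such that for each compact $I\subset(-\delta,0)$ there are $\eta>0$ and $s_0$, independent of $S$, with the following property. If $s\ge s_0$, $W_t\to0$, and
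\begin{equation}\label{eq:small}
|W_t|\le\eta,\qquad\frac1t\int_t^{2t}|W_u|^k\dd u\le\epsilon_0^kt^{-k\rho}\qquad\text{for all }t\ge s,
\end{equation}
then every solution with $X_s\in I$ stays in $(-\delta,\delta)$ and tends to $0$.
\end{thm}

\begin{proof}
The condition on $\rho$ says that $\gamma+k\rho\ge1+\rho$. Put $C_1=2^{k-1}C_0$, and choose $\theta>0$ so small that
\begin{equation}\label{eq:theta}
C_1(2\theta)^k\le2^{-1-\rho}\rho\theta .
\end{equation}
Define $e_t=C_1t^{-\gamma}|W_t|^k+|W_t|/t$ and $E_t=\int_t^\infty e_u\dd u$. By \eqref{eq:small} and H\"older's inequality, $\int_t^{2t}e_u\dd u\le(C_1\epsilon_0^k+\epsilon_0)t^{-\rho}$. Summing over dyadic intervals, we can fix $\epsilon_0$ so that $E_t\le\theta t^{-\rho}$ for $t\ge s$. Next choose $\eta$ with $I\subset[-\delta+6\eta,-3\eta]$, and $s_0\ge2$ with $\theta s_0^{-\rho}\le\eta/2$.

The function $V=X-W+E$ is continuous, and $-\delta+5\eta\le V_s<-\theta s^{-\rho}$. As long as $V_t\in(-\delta+2\eta,0)$, we have $|X_t|<\delta$, and \eqref{eq:ode} and (U) give
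\begin{equation}\label{eq:V}
t^{-\gamma}f(X_t)-2e_t\le V'_t\le C_1t^{-\gamma}|V_t-E_t|^k .
\end{equation}
The left inequality yields $V_t\ge V_s-2E_s\ge-\delta+4\eta$. If $-\theta t^{-\rho}\le V_t<0$, the right inequality yields
\[
V'_t\le C_1(2\theta)^kt^{-1-\rho}\le\rho\theta t^{-1-\rho}.
\]
Hence $(V_t+\theta t^{-\rho})^+$ is non-increasing, and it stays equal to zero. So $V$ never leaves $(-\delta+2\eta,0)$, and for all $t\ge s$
\begin{equation}\label{eq:corridor}
-\delta+4\eta\le V_t\le-\theta t^{-\rho}.
\end{equation}

By \eqref{eq:V}, the bounded function $V-2E$ is non-decreasing. Therefore $V$ and $X$ converge to a common limit in $(-\delta,0]$. If the limit were negative, the left side of \eqref{eq:V} would have infinite integral, contrary to \eqref{eq:corridor}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv} and of Theorem \ref{thm:crit}, part 1]
In both cases $W_t\to0$, and
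\[
\frac1t\int_t^{2t}|W_u|^k\dd u\le2t^{-k\gamma}M_{2t}^k .
\]
For Theorem \ref{thm:conv} we have $H_k<h$, and we choose $\rho$ with $H_k<\gamma-\rho<h$. For Theorem \ref{thm:crit}(1) we take $\rho=\gamma-h$ and $\kappa=\epsilon_0/4$. Then \eqref{eq:small} holds for all large $s$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fbm}]
By self-similarity, $\EE\sup_{t\le N}|S_t|=CN^H$. Markov's inequality and the Borel--Cantelli lemma give $H_\infty\le H$. The variable $t^{-H}M_t$ has the law of $M_1>0$, so it tends to $0$ with probability zero. Hence $H_k=H_\infty=H$. The increments of $S$ are ergodic, so Theorems \ref{thm:non} and \ref{thm:crit}(4) settle the case $\gamma\le\tg$.

Let $\gamma>\tg$. Fix a smooth $q\ge0$, not identically zero, with compact support in $(1,2)$. Let $X^\lambda$ be the solution with the given initial value, driven by $S^\lambda=S+\lambda\int_0^\cdot q$. The difference $\Delta=X^\lambda-X^{\lambda'}$ satisfies
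\[
\Delta'_t=a(t)\Delta_t+(\lambda-\lambda')t^{-\gamma}q(t),\qquad\Delta_1=0,\qquad|a|\le\operatorname{Lip}f .
\]
Thus, for each $s\ge2$, the map $\lambda\mapsto X^\lambda_s$ is continuous and onto $\mathbb R$. After time $2$, $X^\lambda$ solves the equation driven by $S$. By Theorem \ref{thm:conv}, a.s.\ $X^\lambda_t\to0$ for some rational $\lambda$. Hence $\PP(X^\lambda_t\to0)>0$ for some fixed $\lambda$.

For a step function $\psi$, the variance of $\int\psi\dd S$ is $c_H\int|\hat\psi(u)|^2|u|^{1-2H}\dd u$. Since $\int|\hat q(u)|^2|u|^{2H-1}\dd u<\infty$, the Cauchy--Schwarz inequality bounds $(\int\psi q)^2$ by a multiple of this variance. So $\int_0^\cdot q$ lies in the Cameron--Martin space, and the laws of $S^\lambda$ and $S$ are equivalent. Therefore $\PP(X^0_t\to0)>0$.
\end{proof}

\section{The discrete model}\label{sec:disc}

Theorem \ref{thm:disc} follows from the next two propositions by the deductions already made in Section \ref{sec:cont}.

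\subsection{Analysis of $X_n$ when $\gamma\le\tg$}

\begin{prop}\label{prop:discnec}
Lemma \ref{lem:energy} holds for \eqref{eq:disc}, with \eqref{eq:energy} replaced by
\begin{equation}\label{eq:energyd}
\frac12\sum_n\psi_{j,y}(n+1)f(X_n)+Nm_j(y)\le CN^h .
\end{equation}
Theorem \ref{thm:necessary} also holds for \eqref{eq:disc}, where $\tilde S$ is now the path of partial sums of the driving sequence.
\end{prop}

\begin{proof}
Write $\psi=\psi_{j,y}$ and $g_n=n^\gamma\psi(n+1)$. Multiply \eqref{eq:disc} by $g_n$ and sum by parts:
\[
\sum_n\psi(n+1)f(X_n)+Nm_j(y)=-\sum_n(g_n-g_{n-1})X_n .
\]
Only $O(N)$ indices contribute, all comparable to $N$. By \eqref{eq:spline},
\[
|g_n-g_{n-1}|\le CN^{\gamma-1}\big(\psi(n+1)^{1/k}+N^{2-r}\big).
\]
The first term is handled by \eqref{eq:young}, as in Lemma \ref{lem:energy}. The second contributes $O(N^{\gamma+2-r})$, which is $O(N^h)$ because $r-2\ge\frac1{k-1}\ge\gamma-h$. This proves \eqref{eq:energyd}. Both sums are $o(N)$, so $m_j\to0$ uniformly on $\mathcal R_j$.

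The counterpart of \eqref{eq:identity} is
\[
S_n=\text{const}+(n-1)^\gamma X_n-A_n,\qquad A_n=\sum_{i=s}^{n-1}\big(f(X_i)+d_iX_i\big),
\]
where $d_i=i^\gamma-(i-1)^\gamma\in[0,i^{\gamma-1}]$. The proof of Theorem \ref{thm:necessary} used the equation only through Lemma \ref{lem:energy} and \eqref{eq:identity}. It now applies with sums over $I_j$ in \eqref{eq:drift} and \eqref{eq:blocks}, and with $A_{n+1}-A_n$ in place of $A'_t$.
\end{proof}

\subsection{Analysis of $X_n$ when $\gamma\ge\tg$}

\begin{prop}\label{prop:discbar}
Theorem \ref{thm:barrier} holds for \eqref{eq:disc}, with $W_n=(n-1)^{-\gamma}S_n$ and with the average $\frac1n\sum_{n\le i<2n}|W_i|^k$ in \eqref{eq:small}.
\end{prop}

\begin{proof}
The recursion can be written as
\[
(X-W)_{n+1}-(X-W)_n=n^{-\gamma}f(X_n)+\big(1-(1-\tfrac1n)^\gamma\big)W_n,
\]
and the coefficient of $W_n$ lies in $[0,1/n]$. Define $e_n$ as before, and put $E_n=\sum_{i\ge n}e_i$ and $V=X-W+E$. With the same constants, $E_n\le\theta n^{-\rho}$, and \eqref{eq:V} holds for $V_{n+1}-V_n$ whenever $|X_n|\le\delta$. Enlarge $s_0$ so that $v\mapsto v+2^kC_1n^{-\gamma}|v|^k$ is increasing on $[-\delta,0]$ for all $n\ge s_0$.

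We prove \eqref{eq:corridor} by induction. It holds at time $s$. If it holds up to time $n$, then $|X_i|<\delta$ for $s\le i\le n$, so $V_{n+1}\ge V_s-2E_s\ge-\delta+4\eta$. Also $E_n\le|V_n|$, and therefore
\[
V_{n+1}\le V_n+2^kC_1n^{-\gamma}|V_n|^k\le-\theta n^{-\rho}+C_1(2\theta)^kn^{-1-\rho}\le-\theta(n+1)^{-\rho}.
\]
The last step uses \eqref{eq:theta} and $n^{-\rho}-(n+1)^{-\rho}\ge\rho(2n)^{-1-\rho}$. Finally, $V-2E$ is non-decreasing and bounded, so $X_n$ has a limit in $(-\delta,0]$. Since $\sum n^{-\gamma}f(X_n)<\infty$, the limit is $0$.
\end{proof}

\noindent\textbf{Remark.} Neither \eqref{eq:energyd} nor Proposition \ref{prop:discbar} uses stationarity, so they also recover the martingale threshold of \cite{Kar18}. Let the $\xi_n$ be bounded martingale differences with conditional variances bounded below. Given the past at time $N$, the variable $Nm_j(N)$ is centered, with variance at least $cN$ and fourth moment at most $CN^2$. It therefore exceeds $c\sqrt N$ with conditional probability at least $c$, for some $c>0$, and a.s.\ does so infinitely often. This contradicts \eqref{eq:energyd} when $h<1/2$. When $h>1/2$, take $\gamma-\rho\in(\frac12,h)$. By Azuma's inequality, $S_n-S_s$ satisfies the hypotheses of Proposition \ref{prop:discbar} with conditional probability tending to one as $s\to\infty$.

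\subsection{Computation of the threshold}

We recall two classical facts. The Marcinkiewicz--Zygmund law says that sums of i.i.d.\ variables with a finite moment of order $p\in(0,2)$, centered if $p\ge1$, are a.s.\ $o(n^{1/p})$. L\'evy's inequality says that $\PP(\max_i|Z_i|>x)\le2\PP(|\sum_iZ_i|>x)$ for independent symmetric $Z_i$.

\begin{proof}[Proof of Corollary \ref{cor:ex}]
1. The Marcinkiewicz--Zygmund law gives $H_\infty\le1/\alpha$. Suppose that $H_k<\beta<1/\alpha$. The sums $D_j=Nm_j(N)=\sum_n\varphi(n/N-1)\xi_n$ satisfy $|D_j|\le CM_{(r+1)N}=o(N^\beta)$ a.s. The same bound $o(N^\beta)$ holds for the sums $D_j^*$ formed from $\xi^*=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$.

Along multiples $j$ of $r$, the $D_j^*$ are independent, so $\sum_j\PP(|D_j^*|>N^\beta)<\infty$ along these indices. L\'evy's inequality, together with $\varphi\ge c$ on $[1,2]$, gives $\sum_jN\,\PP(|\xi_1^*|>CN^\beta)<\infty$ along the same indices. Hence $\xi_1^*$, and with it $\xi_1$, has a finite moment of order $1/\beta>\alpha$. This forces $\alpha=2$ and finite variance. But then $D_j/\sqrt N$ has a non-degenerate Gaussian limit, which contradicts $\beta<1/2$.

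2. Markov's inequality with large $p$ and the Borel--Cantelli lemma give $H_\infty\le H$. Put
\[
\sigma_n=\|S_n\|_2,\qquad\bar\sigma_n=\frac1{n+1}\sum_{i=0}^n\sigma_i,\qquad Y_n=\frac1{n+1}\sum_{i=0}^n|S_i|\le M_{n+1}.
\]
Stationarity gives $\sigma_n\le\sigma_i+\sigma_{n-i}$, so $\bar\sigma_n\ge\sigma_n/2$. By H\"older's inequality and the bound on fourth moments, $\|S_i\|_1\ge c\sigma_i$. Thus $\EE Y_n\ge c\bar\sigma_n$, while $\|Y_n\|_2\le\bar\sigma_n$. The Paley--Zygmund inequality gives $\PP(M_{n+1}\ge c\sigma_n)\ge c$ for some $c>0$. So $H_k\ge H$ with positive probability, and hence a.s.

3. Here $S_n=g_n-g_0$, and the Borel--Cantelli lemmas give $H_\infty=1/\alpha$. The law of large numbers if $\alpha>k$, and the Marcinkiewicz--Zygmund law otherwise, applied to $|g_n|^k$, give $0\le H_k\le(\frac1\alpha-\frac1k)^+$. The second term of \eqref{eq:threshold} therefore lies between $\frac1k$ and $\max\{\frac1k,\frac1\alpha\}$.
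\end{proof}

\section{Noise depending on the iterate}\label{sec:state}

\subsection{Analysis of $X_n$ for a stationary data stream}

Here we prove Theorem \ref{thm:state}. In both of its parts $\gamma>H$. Put
\[
\Sigma_{l,n}=G_{l+1}+\dots+G_n,\qquad T_{l,n}=\sum_{i=l}^{n-1}G_{i+1}(X_i).
\]
We compare these sums by the subdivision argument of Young \cite{You36}.

\begin{lemma}\label{lem:sew}
Let $0<2\epsilon<\gamma-H$. Almost surely, for all large $N=2^j$,
\begin{equation}\label{eq:holder}
\|\Sigma_{l,n}\|\le N^\epsilon(n-l)^H\qquad(N\le l<n\le2N),
\end{equation}
and the following holds for every solution of \eqref{eq:state}. Let $N\le p<q\le2N$, and suppose that $|X_i|\le\delta$ for $p\le i<q$. Put
\[
Q=\max_{p\le l<n\le q}\frac{|T_{l,n}|}{(n-l)^H},\qquad
\Phi=\sum_{p\le i<q-1}i^{-\gamma}f(X_i)+QN^{H-\gamma}.
\]
Then $Q\le N^{3\epsilon}$, the oscillation of $X$ on $[p,q)$ is at most $\Phi$, and
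\begin{equation}\label{eq:sew}
|T_{l,n}-\Sigma_{l,n}(X_l)|\le N^{2\epsilon}(n-l)^H\Phi\qquad(p\le l<n\le q).
\end{equation}
\end{lemma}

\begin{proof}
The bound \eqref{eq:holder} follows from stationarity, Markov's inequality with a moment of order greater than $3/\epsilon$, and the Borel--Cantelli lemma. For $p\le u<v<q$, summation by parts gives
\begin{equation}\label{eq:incr}
\Big|X_v-X_u-\sum_{u\le i<v}i^{-\gamma}f(X_i)\Big|\le N^{-\gamma}Q(v-u)^H .
\end{equation}
This proves the oscillation bound. It also gives $\Phi\le2\delta+2QN^{H-\gamma}$.

The remainder $R_{u,w}=T_{u,w}-\Sigma_{u,w}(X_u)$ vanishes when $w=u+1$. For $p\le u<v<w\le q$,
\[
|R_{u,w}-R_{u,v}-R_{v,w}|=|\Sigma_{v,w}(X_v)-\Sigma_{v,w}(X_u)|\le N^\epsilon(w-v)^H|X_v-X_u| .
\]
Bisect $[l,n)$ repeatedly, at integer points, until all pieces have length one. This takes at most $j$ generations. The pieces of one generation are disjoint, and $2H\ge1$. Hence, by \eqref{eq:incr}, each generation contributes at most $N^\epsilon(n-l)^H\Phi$. Since $j\le N^\epsilon$ for large $N$, \eqref{eq:sew} follows. Consequently
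\[
Q\le N^\epsilon+N^{2\epsilon}\big(2\delta+2QN^{H-\gamma}\big),
\]
which gives $Q\le N^{3\epsilon}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:state}]
1. Here $h<H<\gamma$. Put $\nu=\min\{\gamma-H,(1-H)/k\}$. Fix $\beta$ with $\max\{0,h,H-\nu\}<\beta<H$, and then $\epsilon>0$ with $H-\nu+5\epsilon\le\beta$.

Suppose that a solution started at time $s$ tends to $0$. It solves \eqref{eq:disc} for the noise with partial sums $\tilde S_n=T_{s,n}$. Apply Lemma \ref{lem:sew} with $p=N$ and $q=2N$. Summing over dyadic blocks gives $\tilde S_n=O(n^{H+3\epsilon})$. Then \eqref{eq:energyd} for $\tilde S$, used on $I_{j-1}$ and $I_j$, gives
\[
\sum_{N\le i<2N}f(X_i)=O(N^{H+3\epsilon}).
\]
Hence $\Phi=O(N^{3\epsilon-\nu})$, and by (L) also $\min_{N\le i<2N}|X_i|=O(N^{3\epsilon-\nu})$. The oscillation bound yields $X_N=O(N^{3\epsilon-\nu})$. By \eqref{eq:holder} and \eqref{eq:sew},
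\[
T_{N,n}-\Sigma_{N,n}(0)=O(N^{H-\nu+5\epsilon})=O(N^\beta)\qquad(N<n\le2N).
\]
So $\tilde S_n=S_n+O(n^\beta)$, where $S_n=\Sigma_{0,n}(0)$. By Proposition \ref{prop:discnec}, outside a null set this implies $H_k\le\beta<H$, contrary to the hypothesis.

2. Choose $\epsilon>0$ with $H+4\epsilon<h$. Start a solution in a compact set $I\subset(-\delta,0)$ at time $s$, and let $\tau$ be its exit time from $(-\delta,\delta)$. Put $\tilde S_n=T_{s,n\wedge\tau}$. For all large $s$, Lemma \ref{lem:sew} gives $|\tilde S_n|\le Cn^{H+3\epsilon}$ for $n\ge s$, with $C$ independent of $s$ and of the solution. Proposition \ref{prop:discbar}, with $\rho=\gamma-H-4\epsilon$, therefore applies to the solution driven by $\tilde S$. That solution agrees with $X$ up to and including time $\tau$. Hence $\tau=\infty$ and $X_n\to0$.
\end{proof}

\subsection{Analysis of $X_n$ under sampling without replacement}

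Write $a_n=n^{-\gamma}$, and let $\pi$ be the order used to pass from $X_n$ to $X_{n+1}$. For $|X_n|\le\delta$ and large $n$, Taylor's formula shows that \eqref{eq:disc} holds with
\begin{equation}\label{eq:rr}
\xi_{n+1}=a_n\big(\zeta_{n+1}+O(|X_n|+a_n)\big),\qquad
\zeta_{n+1}=\sum_{l<i}f'_{\pi(i)}(0)f_{\pi(l)}(0).
\end{equation}
The implied constant is deterministic. The $\zeta_n$ are bounded and i.i.d. Their mean is $\frac12\sum_{i\ne l}f_i'(0)f_l(0)$, which equals $\mu$ because $f(0)=0$.

\begin{proof}[Proof of Theorem \ref{thm:rr}]
1. The inequality $\gamma<\frac k{2k-1}$ is equivalent to $h<1-\gamma$. Suppose that it holds and that $X_n\to0$. By \eqref{eq:rr} and the law of large numbers, $S_n\sim\mu n^{1-\gamma}/(1-\gamma)$. Therefore
\[
Nm_j(N)\sim\mu N^{1-\gamma}\int\varphi(u-1)u^{-\gamma}\dd u,
\]
which contradicts \eqref{eq:energyd}.

If $h>1-\gamma$, choose $\rho$ with $1-\gamma<\gamma-\rho<h$. The partial sums of the noise, stopped when $X$ leaves $(-\delta,\delta)$, are bounded by $C\sum_{i\le n}a_i=o(n^{\gamma-\rho})$. Proposition \ref{prop:discbar} applies as in the previous proof.

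2. Let $\mu<0$, and choose $\theta>0$ with $C_0\theta^k=|\mu|/4$. By \eqref{eq:rr} and (U), for large $n$,
\begin{align*}
X_{n+1}&\le X_n/2&&\text{if }-\delta\le X_n<-\theta a_n^{1/k},\\
X_{n+1}&\le X_n+a_n^2\big(\zeta_{n+1}+|\mu|/2\big)&&\text{if }-\theta a_n^{1/k}\le X_n\le0 .
\end{align*}
The variables $\zeta_n+|\mu|/2$ are bounded and have negative mean. Hence the identically distributed variables
\[
U_l=\sup_{n>l}\sum_{l<i<n}\big(\zeta_{i+1}+|\mu|/2\big)\ge0
\]
have an exponential tail, and $U_l=O(\log l)$ a.s.

Start in a compact subset of $(-\delta,0)$ at a large time. While $X_n\in(-\delta,0)$, we have
\begin{equation}\label{eq:rrlow}
X_{n+1}-X_n\ge a_n\big(f(X_n)-Ca_n\big).
\end{equation}
The right side is positive if $X_n\le-\delta/2$ and is always at least $-Ca_n^2$. So the process cannot leave $(-\delta,0)$ on the left. Suppose that it first leaves at time $n$, with $X_n\ge0$. Let $l<n$ be the last time at which $X_l<-\theta a_l^{1/k}$. The two upper bounds and summation by parts give
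\[
X_n\le-\tfrac\theta2a_l^{1/k}+a_l^2U_l<0,
\]
a contradiction. Thus the process stays in $(-\delta,0)$.

Finally, fix $\epsilon\in(0,\delta)$. For large $n$, the right side of \eqref{eq:rrlow} is at least $c_\epsilon a_n$ whenever $X_n\le-\epsilon$. Since $\sum a_n=\infty$ and the downward steps tend to zero, $\liminf X_n\ge-\epsilon$. Hence $X_n\to0$.
\end{proof}

\begin{thebibliography}{QMMZ26}

\bibitem[AB12]{AB12} V. Anantharam and V. S. Borkar. Stochastic approximation with long range dependent and heavy tailed noise. \emph{Queueing Systems} 71, 2012.

\bibitem[BD96]{BD96} O. Brandi\`ere and M. Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 1996.

\bibitem[Ben23]{Ben23} P. Beneventano. On the trajectories of SGD without replacement. arXiv:2312.16143.

\bibitem[CYOB26]{CYOB26} S. Chandak, A. Yadav, A. Ozgur and N. Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis. arXiv:2603.19648.

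\bibitem[DLL+25]{DLL25} D. Dudukalov, A. Logachov, V. Lotov, T. Prasolov, E. Prokopenko and A. Tarasenko. Convergence, sticking and escape: stochastic dynamics near critical points in SGD. arXiv:2505.18535.

\bibitem[DR05]{DR05} O. Do\v sl\'y and P. \v Reh\'ak. \emph{Half-Linear Differential Equations}. Elsevier, 2005.

\bibitem[Kar18]{Kar18} K. Karatapanis. One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760; \emph{Adv. in Appl. Probab.} 53, 2021.

\bibitem[LPO+22]{LPO22} A. Lucchi, F. Proske, A. Orvieto, F. Bach and H. Kersting. On the theoretical properties of noise correlation in stochastic optimization. arXiv:2209.09162.

\bibitem[MP01]{MP01} E. Mitidieri and S. I. Pohozaev. A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. \emph{Proc. Steklov Inst. Math.} 234, 2001.

\bibitem[OKP+22]{OKP22} A. Orvieto, H. Kersting, F. Proske, F. Bach and A. Lucchi. Anticorrelated noise injection for improved generalization. arXiv:2202.02831.

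\bibitem[Pem90]{Pem90} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.

\bibitem[Pem91]{Pem91} R. Pemantle. When are touchpoints limits for generalized P\'olya urns? \emph{Proc. Amer. Math. Soc.} 113, 1991.

\bibitem[QMMZ26]{QMMZ26} J. Qiu, B. Ma, A. Milzarek and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework. arXiv:2608.03001.

\bibitem[Rot62]{Rot62} G.-C. Rota. An ``Alternierende Verfahren'' for general positive operators. \emph{Bull. Amer. Math. Soc.} 68, 1962.

\bibitem[RT23]{RT23} O. Raimond and P. Tarr\`es. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

\bibitem[SDBD21]{SDBD21} S. L. Smith, B. Dherin, D. G. T. Barrett and S. De. On the origin of implicit regularization in stochastic gradient descent. \emph{ICLR}, 2021.

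\bibitem[You36]{You36} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67, 1936.

\end{thebibliography}
\end{document}
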